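# The Dual Filter Formula by Matching Moments: A Short Proof for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Chang and Mehta (2025), which solves an optimal control problem dual to the filtering of a finite hidden Markov model (HMM). The theorem provides a causal representation of the filter, a feedback law, and a formula for the cost of an arbitrary control. We expand one random variable in two ways. Matching the means gives the representation, matching the covariances with the next token gives the feedback law, and matching the variances gives the cost. The duality principle, on which the original proof rests, is not used and follows as a corollary. The printed statement needs a sign correction, a clarification, and a qualification for singular noise covariance. Examples show that all three are unavoidable.

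**Keywords:** Hidden Markov model, nonlinear predictor, optimal control, duality, conditional variance.

## 1. Introduction

Consider tokens $Z_1,\dots,Z_T$ from a vocabulary $\mathbb O=\{0,1,\dots,m\}$, $m\ge1$, emitted by a hidden Markov chain. Motivated by the decoder-only transformer, Chang and Mehta (2025) write the filter as a weighted sum of these tokens, with each weight depending on the earlier tokens. Their main result, Theorem 11, obtains the weights by solving an optimal control problem. We refer to their paper as [CM].

The aim here is to prove that result using only elementary properties of conditional expectation.

### 1.1 Math preliminaries: The model and the filter

Let $\mathbb S=\{1,\dots,d\}$, and let $(X,Z)$ be the coordinate process on $\mathbb S^{T+1}\times\mathbb O^T$. Put $\mathcal F_t=\sigma(X_0,\dots,X_t,Z_1,\dots,Z_t)$ and $\mathcal Z_t=\sigma(Z_1,\dots,Z_t)$. The model is specified by $X_0\sim\mu$ and

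$$
\mathsf P(X_{t+1}=x',\,Z_{t+1}=z\mid\mathcal F_t)=A(X_t,x')\,C(X_t,z), \tag{1}
$$

where $A$ and $C$ are row stochastic. Zero entries are allowed in $\mu$, $A$ and $C$.

**Notation:** We write $G\in\mathcal Z_t$ if $G$ is a function of $(Z_1,\dots,Z_t)$. For a measure $\rho$ and a scalar-, vector- or matrix-valued function $f$ on $\mathbb S$, set $\rho(f)=\sum_x\rho(x)f(x)$. Products of functions are pointwise. The symbols $\mathsf E_t$, $\operatorname{var}_t$ and $\operatorname{cov}_t$ denote moments conditional on $\mathcal Z_t$, and $\dagger$ denotes the Moore–Penrose inverse.

**Nonlinear filter:** Let $\pi_t$ be the law of $X_t$ given $\mathcal Z_t$, taken to be any probability vector on strings of probability zero. The law of $Z_{t+1}$ given $\mathcal Z_t$ is $p_t=\pi_t(C)$. For a random function $G\in\mathcal Z_t$ on $\mathbb S$,

$$
\pi_t(G)=\mathsf E_t\,G(X_t),\qquad \mathcal V_t(G):=\operatorname{var}_t\big(G(X_t)\big).
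$$

### 1.2 Problem statement

Let $e(1),\dots,e(m)$ be the standard basis of $\mathbb R^m$, and let $e(0)=-e(1)-\dots-e(m)$. These $m+1$ points are affinely independent, so each function on $\mathbb O$ is an affine function of $e(z)$ in exactly one way. Holding $Z_1,\dots,Z_t$ fixed, we see that each real $G\in\mathcal Z_{t+1}$ has a unique expansion

$$
G=a+b^\top e(Z_{t+1}),\qquad a,b\in\mathcal Z_t. \tag{2}
$$

Given a random function $F\in\mathcal Z_T$ on $\mathbb S$, the problem is to find weights $U_t\in\mathcal Z_t$ such that

$$
\pi_T(F)=\text{(constant)}-\sum_{t=0}^{T-1}U_t^\top e(Z_{t+1}),\qquad\mathsf P\text{-a.s.} \tag{3}
$$

The error of this estimator is $\mathrm{MMSE}:=\mathsf E|F(X_T)-\pi_T(F)|^2=\mathsf E\,\mathcal V_T(F)$.

### 1.3 Contributions of this paper

1. The three conclusions of the theorem are obtained from three moments of one random variable (Prop. 1). The key step is to apply (2) to $\pi_{t+1}(Y_{t+1})$, where $Y$ is the dual state under an *arbitrary* control. The coefficient in that expansion is already the best control at time $t$, so no optimization problem has to be solved.
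2. The optimal controls are characterized for every HMM (Thm. 2). The pseudo-inverse form of the feedback law can fail, and we determine exactly the models in which it holds for all horizons and terminal conditions (Thm. 2 and Prop. 5).

### 1.4 Relevant literature

The control problem and the theorem are due to [CM]. The first of our two expansions also appears there, in the proof of the duality principle, as does the use of conditional variance as a value function. The coordinates $e(\cdot)$ and their use in backward difference equations come from Fukasawa, Sato and Sekine (2023); see also Cohen and Elliott (2010).

In continuous time, the dual problem was developed by Kim, Mehta and Meyn (2019) and Kim and Mehta (2022). The variance identity (8c) below is a discrete counterpart of the martingale characterization in the latter paper. Identifying a gain by computing a covariance in two ways is a classical device of the innovations method (Fujisaki, Kallianpur and Kunita, 1972).

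Kudre, Chang and Mehta (2026) restate the feedback law and the representation, relying on the derivation in [CM]. The closest later work is Mehta (2026). According to its introduction, on which our comparison is based, it identifies the variance dissipation along the optimal system with the running cost (Prop. 3.2), and the optimal value with the MMSE (Prop. 5.5 and Cor. 5.6). These results correspond to the case $D_t=0$ of (8c) and its sum over $t$. The only earlier proof of all three conclusions known to us is the one in [CM].

### 1.5 Outline of the paper

Sec. 2 states the results and relates them to the printed theorem. Sec. 3 compares the two proofs. The proof of the main theorem is in Appendices A and B, and the supplementary results are proved in Appendices C and D.

## 2. Optimal control theory: Three moments

### 2.1 Preliminaries: Noise covariances

Let $c(x)$ and $R(x)$ be the mean and covariance of $e(z)$ when $z\sim C(x,\cdot)$. Let $(\Gamma f)(x)$ be the variance of $f$ under $A(x,\cdot)$. For a law $q$ on $\mathbb O$, let $\langle u,u\rangle_q$ be the variance of $u^\top e(z)$ when $z\sim q$. These are the quantities that [CM] writes out in coordinates.

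By (1), the noise $W_{t+1}:=e(Z_{t+1})-c(X_t)$ has mean zero and covariance $R(X_t)$ given $\mathcal F_t$. Hence $\mathsf E_t\,e(Z_{t+1})=\pi_t(c)$ and

$$
\Sigma_t:=\operatorname{cov}_t\big(e(Z_{t+1})\big)=\pi_t(R)+\operatorname{cov}_t\big(c(X_t)\big)\succeq\pi_t(R)\succeq0. \tag{4}
$$

By definition, $\langle u,u\rangle_{p_t}=u^\top\Sigma_tu$.

### 2.2 Dual optimal control problem

Let $\mathcal U$ be the set of $\mathbb R^m$-valued processes $U=(U_0,\dots,U_{T-1})$ with $U_t\in\mathcal Z_t$.

**1. Dynamic constraint:** The functions $Y_t:\mathbb S\to\mathbb R$ and $V_t:\mathbb S\to\mathbb R^m$ belong to $\mathcal Z_t$ and satisfy, on every observation string,

$$
Y_t(x)=(AY_{t+1})(x)+c(x)^\top\big(U_t+V_t(x)\big)-V_t(x)^\top e(Z_{t+1}),\qquad Y_T=F. \tag{5}
$$

There is exactly one solution. Indeed, the right side belongs to $\mathcal Z_t$ if and only if $V_t(x)$ is the coefficient $b$ in the expansion (2) of $(AY_{t+1})(x)$. With this choice, (5) defines $Y_t$.

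**2. Objective:** Minimize over $U\in\mathcal U$ the cost

$$
\begin{aligned}
\mathsf J_T(U;F)&=\operatorname{var}\big(Y_0(X_0)\big)+\mathsf E\sum_{t=0}^{T-1}l_t,\\
l_t&=(\Gamma Y_{t+1})(X_t)+\big(U_t+V_t(X_t)\big)^\top R(X_t)\big(U_t+V_t(X_t)\big).
\end{aligned} \tag{6}
$$

### 2.3 Formula for optimal control

**Notation:** Set

$$
g(y,v;\rho):=\rho\big((c-\rho(c))\,y\big)+\rho(Rv),\qquad \phi(y,v;\rho):=-\rho(R)^\dagger g(y,v;\rho).
$$

For $U\in\mathcal U$ with solution $(Y,V)$, use (2) to define $a_t,\hat U_t\in\mathcal Z_t$ by

$$
\pi_{t+1}(Y_{t+1})=a_t-\hat U_t^\top e(Z_{t+1}), \tag{7}
$$

and put $D_t:=U_t-\hat U_t$. We call $\hat U_t$ the *one-step optimal control*. It is determined by $Y_{t+1}$, and so does not depend on $U_0,\dots,U_t$.

**Proposition 1 (Moment identities).** *For every $U\in\mathcal U$ and $0\le t<T$, almost surely,*

$$
\pi_{t+1}(Y_{t+1})-\pi_t(Y_t)+U_t^\top e(Z_{t+1})=D_t^\top\big(e(Z_{t+1})-\pi_t(c)\big), \tag{8a}
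$$

$$
\pi_t(R)\,U_t+g(Y_t,V_t;\pi_t)=\Sigma_tD_t, \tag{8b}
$$

$$
\mathcal V_t(Y_t)+\mathsf E_t\,l_t=D_t^\top\Sigma_tD_t+\mathsf E_t\,\mathcal V_{t+1}(Y_{t+1}). \tag{8c}
$$

*Proof.* See Appendix A.

**Theorem 2 (Chang and Mehta, corrected as in Sec. 2.4).** *Let $(\mu,A,C)$ and $F\in\mathcal Z_T$ be arbitrary.*

**(a) Cost.** *The minimum of $\mathsf J_T(\cdot\,;F)$ is attained and equals $\mathrm{MMSE}$. For every $U\in\mathcal U$,*

$$
\mathsf J_T(U;F)=\mathrm{MMSE}+\mathsf E\sum_{t=0}^{T-1}\big\langle U_t-\hat U_t,\;U_t-\hat U_t\big\rangle_{p_t}. \tag{9}
$$

**(b) Feedback law.** *A control $U$ is optimal if and only if*

$$
\pi_t(R)\,U_t=-g(Y_t,V_t;\pi_t),\qquad\mathsf P\text{-a.s.},\quad0\le t<T. \tag{10}
$$

*In that case $U_t$ equals $\phi(Y_t,V_t;\pi_t)$ up to an element of $\ker\pi_t(R)$. Moreover, there is an optimal control $U^{\rm opt}$ such that, for each $t$,*

$$
U_t^{\rm opt}=\phi(Y_t^{\rm opt},V_t^{\rm opt};\pi_t) \tag{11}
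$$

*almost surely on the event $\{\operatorname{rank}\pi_t(R)=\operatorname{rank}\Sigma_t\}$.*

**(c) Representation.** *Every optimal control $U$ satisfies*

$$
\pi_t(Y_t)=\mu(Y_0)-\sum_{s=1}^{t}U_{s-1}^\top e(Z_s),\qquad\mathsf P\text{-a.s.},\quad1\le t\le T. \tag{12}
$$

*Proof.* See Appendix B.

At $t=T$, (12) gives (3). The duality principle (Theorem 9 of [CM]) and the uniqueness criterion noted in [CM] also follow.

**Corollary 3.**

1. *For every $U\in\mathcal U$, the estimator $S_T=\mu(Y_0)-\sum_{t=0}^{T-1}U_t^\top e(Z_{t+1})$ satisfies $\mathsf J_T(U;F)=\mathsf E|F(X_T)-S_T|^2$.*
2. *The optimal control is a.s. unique if and only if $p_t(z)>0$ a.s. for all $z\in\mathbb O$ and $0\le t<T$.*

*Proof.* See Appendix C.

**Remark 4 (An explicit formula for every model).** By (5), both $V_t$ and $H_t:=Y_t-c^\top U_t$ are determined by $Y_{t+1}$. Replacing $U_t$ by $0$ in (8b) gives $\Sigma_t\hat U_t=-g(H_t,V_t;\pi_t)$. The optimal control $\Sigma_t^\dagger\Sigma_t\hat U_t$ constructed in Appendix B is therefore

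$$
U_t^{\rm opt}=-\Sigma_t^\dagger\,g(H_t,V_t;\pi_t),\qquad\mathsf P\text{-a.s.},
$$

with no condition on ranks. For $m=1$, this is the expression used in Algorithm 3 of [CM].

### 2.4 Relationship to the printed statement

Theorem 2 differs in three places from the wording of [CM]. In each place, the literal wording has a counterexample with binary observations.

**The sign in $\phi$.** The printed definition has $-\rho(Rv)$ where $g$ has $+\rho(Rv)$. This is a misprint, since the calculation in Appendix E.3 of [CM] uses the plus sign.

**Example 1 ($m=1$).** Let $d=T=1$, let the token be a fair coin, and take $F=e(Z_1)$. Then $c=0$, $R=1$, $V_0=1$ and $\mathsf J_1=(U_0+1)^2$. The optimal control is $-1$, while the printed formula gives $+1$.

**The reference control in the cost.** In place of $\hat U_t$ in (9), [CM] writes $U_t^{\rm opt}$. Its proof (Appendix E.2) defines this vector by solving the feedback equation at time $t$, with $Y_{t+1}$ generated by the control $U$ being evaluated. The property used there is that this vector $u\in\mathcal Z_t$ satisfies

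$$
\pi_t(R)\,u=-g(H_t+c^\top u,V_t;\pi_t).
$$

By (8b), with $U_t$ replaced by $u$, this says that $\Sigma_t(u-\hat U_t)=0$. Any such $u$ can replace $\hat U_t$ in (9), so (9) is the identity derived in [CM]. It is false if the reference is read as one fixed optimal process.

**Example 2 ($m=1$).** Let $d=1$, $T=2$, $F=0$ and $c=\tfrac12$, so that $R=\Sigma_t=\tfrac34$. The unique optimal control is zero. For $U_0=0$ and $U_1=e(Z_1)$, equation (5) gives $V_1=0$ and $V_0=\tfrac12$. Hence $\mathsf J_2=\tfrac34(\tfrac14+1)=\tfrac{15}{16}$. This agrees with (9), where $\hat U_0=-\tfrac12$ and $\hat U_1=0$. The fixed reference would give $\tfrac34$.

**The pseudo-inverse.** Formula (11) is asserted in [CM] without the rank condition. The condition is automatic if $C$ has positive entries. In that case $u^\top R(x)u=0$ forces $u^\top e(\cdot)$ to be constant on $\mathbb O$, hence $u=0$, and both ranks equal $m$ by (4). For general $C$, there may be no feedback law in the variables $(Y_t,V_t,\pi_t)$ at all.

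**Example 3 ($m=1$).** Let $d=2$, $T=1$, $A=I$, and let $\mu$ be uniform. Let the token reveal the state, with $c=(1,-1)$, and take $F=\lambda c$ for $\lambda\in\mathbb R$. Then $R=0$, $V_0=0$, $Y_0=(\lambda+U_0)c$ and $\mathsf J_1=(\lambda+U_0)^2$. The unique optimal control is $-\lambda$. Yet the optimal triple $(Y_0,V_0,\pi_0)=(0,0,\mu)$ is the same for all $\lambda$.

The next result shows that (11) breaks down in every model that violates the rank condition.

**Proposition 5.** *Suppose that $\operatorname{rank}\pi_t(R)<\operatorname{rank}\Sigma_t$ with positive probability. Then, for the horizon $t+1$, there is a terminal condition for which no optimal control satisfies (11) almost surely at time $t$.*

*Proof.* See Appendix D.

## 3. Discussion

The argument in [CM] first proves that the optimal value is the MMSE, and then uses this fact at each stage of an induction. The present argument obtains the value and the optimizer together. Table 1 records the resulting savings.

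| Step in [CM] | Counterpart here |
|---|---|
| Representation of $\pi_T(F)$ over the whole horizon (App. A.1) | Not used; follows from (12) |
| Duality principle with a free constant (App. C) | Not used; see Corollary 3 |
| Existence of an optimizer through the MMSE property (App. D) | Choose $U_t$ with $\Sigma_tD_t=0$ |
| Single-stage linear quadratic problem (App. E.1) | Read $\hat U_t$ from (7) |
| Induction that invokes App. D at each stage (App. E.2) | Sum (8a) and (8c) over $t$ |
| Completion of squares in coordinates (App. E.3) | The square is the variance of $D_t^\top e(Z_{t+1})$ |

*Table 1: Comparison of the two proofs.*

Only one time step is examined in Prop. 1, and it is examined conditionally on $\mathcal Z_t$. The proof therefore applies unchanged when $A$ and $C$ in (1) depend on $t$ and on the past tokens $Z_1,\dots,Z_t$.

## Appendix A. Proof of Prop. 1 (Moment identities)

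Fix $t$, and abbreviate $e=e(Z_{t+1})$ and $W=W_{t+1}$. Define

$$
\xi:=Y_{t+1}(X_{t+1})+U_t^\top e,
$$

and introduce the two prediction errors

$$
B:=Y_{t+1}(X_{t+1})-(AY_{t+1})(X_t),\qquad N:=Y_{t+1}(X_{t+1})-\pi_{t+1}(Y_{t+1}).
$$

Equation (5) at $x=X_t$ and equation (7) give, respectively,

$$
\xi=Y_t(X_t)+\big(U_t+V_t(X_t)\big)^\top W+B, \tag{13a}
$$

$$
\xi=a_t+D_t^\top e+N. \tag{13b}
$$

The noise terms have the following conditional moments:

- Given $\mathcal F_t$, $W$ has mean zero and covariance $R(X_t)$.
- Given $\mathcal F_t\vee\mathcal Z_{t+1}$, the function $Y_{t+1}$ is known and $X_{t+1}\sim A(X_t,\cdot)$ by (1). So $B$ has mean zero and variance $(\Gamma Y_{t+1})(X_t)$.
- Given $\mathcal Z_{t+1}$, $N$ has mean zero and variance $\mathcal V_{t+1}(Y_{t+1})$.

Each of these $\sigma$-algebras contains $\mathcal Z_t$, and the summands to the left of the corresponding noise term in (13) are measurable with respect to it. Consequently, given $\mathcal Z_t$, the summands within each line of (13) are uncorrelated. For the same reason, $B$ and $N$ are uncorrelated with $e$, and $W$ is uncorrelated with every $\mathcal F_t$-measurable variable, also after multiplication by an $\mathcal F_t$-measurable coefficient.

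**Mean:** Computing $\mathsf E_t\,\xi$ from both lines gives

$$
\pi_t(Y_t)=a_t+D_t^\top\pi_t(c).
$$

Subtract this from (7) and add $U_t^\top e$ to both sides to obtain (8a).

**Covariance:** Since $e=c(X_t)+W$, line (13a) gives

$$
\operatorname{cov}_t(e,\xi)=\pi_t\big((c-\pi_t(c))Y_t\big)+\pi_t\big(R\,(U_t+V_t)\big).
$$

Line (13b) gives $\operatorname{cov}_t(e,\xi)=\Sigma_tD_t$. This proves (8b).

**Variance:** Line (13a) gives $\operatorname{var}_t(\xi)=\mathcal V_t(Y_t)+\mathsf E_t\,l_t$. Line (13b) gives $\operatorname{var}_t(\xi)=D_t^\top\Sigma_tD_t+\mathsf E_t\,\mathcal V_{t+1}(Y_{t+1})$. This proves (8c). ∎

## Appendix B. Proof of Thm. 2

**(a)** Take expectations in (8c) and sum over $t$. Since $\mathcal V_0(Y_0)=\operatorname{var}(Y_0(X_0))$ and $\mathsf E\,\mathcal V_T(Y_T)=\mathrm{MMSE}$, the sum telescopes to (9).

Define $U^{\rm opt}$ backward from $Y_T=F$. Given $Y_{t+1}$, let $U_t^{\rm opt}=\Sigma_t^\dagger\Sigma_t\hat U_t$ be the orthogonal projection of $\hat U_t$ onto the range of $\Sigma_t$, and obtain $Y_t$ from (5). For this control $\Sigma_tD_t=0$ at every $t$, so its cost is $\mathrm{MMSE}$. This is the minimum, because the summands in (9) are nonnegative. Since $\Sigma_t\succeq0$, it also follows that

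$$
U\text{ is optimal}\iff\Sigma_tD_t=0\quad\mathsf P\text{-a.s. for all }0\le t<T. \tag{14}
$$

**(b)** By (8b), condition (14) is (10). Multiplying (10) by $\pi_t(R)^\dagger$ shows that $\phi(Y_t,V_t;\pi_t)$ is the orthogonal projection of $U_t$ onto the range of $\pi_t(R)$. The two vectors thus differ by an element of $\ker\pi_t(R)$.

By (4), $\ker\Sigma_t\subseteq\ker\pi_t(R)$. Where the ranks agree, these symmetric matrices therefore have the same range. That range contains $U_t^{\rm opt}$, which gives (11).

**(c)** Given $\mathcal Z_t$, the right side of (8a) has second moment $D_t^\top\Sigma_tD_t$. For an optimal control it therefore vanishes almost surely, by (14). Summing (8a) over the times $0,\dots,t-1$ and using $\pi_0=\mu$ gives (12). ∎

## Appendix C. Proof of Corollary 3

**1.** Summing (8a) gives

$$
F(X_T)-S_T=\big(F(X_T)-\pi_T(F)\big)+\sum_{t=0}^{T-1}D_t^\top\big(e(Z_{t+1})-\pi_t(c)\big).
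$$

The first term has mean zero given $\mathcal Z_T$, and the others are martingale increments for $(\mathcal Z_t)$. The terms are therefore orthogonal, and their second moments add up to the right side of (9).

**2.** A vector $u$ lies in $\ker\Sigma_t$ exactly when $u^\top e(\cdot)$ is constant on the support of $p_t$. By affine independence, $\Sigma_t$ is invertible exactly when that support is all of $\mathbb O$.

If this holds a.s. for all $t<T$, then every string has positive probability. Condition (14) then forces $U_t=\hat U_t$ successively for $t=T-1,\dots,0$.

Otherwise, $\ker\Sigma_t\ne\{0\}$ on some string of length $t<T$ with positive probability. On that string, add a nonzero kernel vector to $U_t^{\rm opt}$, and then continue the backward construction of Appendix B. By (14), the result is a second optimal control. ∎

## Appendix D. Proof of Prop. 5

On the event where the ranks differ, $\Sigma_t(\operatorname{range}\pi_t(R))$ has smaller dimension than the range of $\Sigma_t$. Choose $w\in\mathcal Z_t$ such that $\Sigma_tw$ lies outside this subspace on that event. Set $F(x)=-w^\top e(Z_{t+1})$ for all $x$.

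Then (7) gives $\hat U_t=w$, so every optimal control satisfies $\Sigma_tU_t=\Sigma_tw$ a.s. by (14). Almost surely on the event in question, $U_t$ therefore lies outside the range of $\pi_t(R)$. All values of $\phi(\cdot,\cdot\,;\pi_t)$ lie in that range, so (11) fails there. ∎
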